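# Pose Filtering on SE(3) with an Unknown Time-Varying Noise Covariance: The Sharp Leading Constant Is Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid body is observed through velocity sensors with an unknown constant bias and an unknown, arbitrarily time-varying noise covariance. It also carries unbiased direction and landmark sensors with white noise of known intensity. We compare the accumulated mean-square error $J$ of a pose filter on $[0,T]$ with the error $J^*$ of the optimal nonlinear filter that knows the covariance, the bias and the initial pose. Let $N$ count the episodes in which the velocity noise moves the pose by a statistically resolvable amount. For fixed sensors, bounded data and general covariance matrices, we prove that a guarantee
$$J\le cJ^*+C(\mathbb EN+\log T)$$
is attainable if and only if $c>8$. It is attained from every initial attitude by an explicit randomized filter with values in $\mathbb{SE}(3)$. The same filter satisfies $J\le C(J^*+\log T)$. If the episode term is omitted, the best coefficient of $J^*$ is strictly larger than $8$.

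## 1. Introduction

The subject of this paper is the estimation of the attitude and position of a rigid body when the quality of its velocity sensors is unknown. A pose can be computed from a single set of vector measurements by solving Wahba's problem [2, 3], but such a solution does not average out noise. Nonlinear complementary filters [4, 5] and their hybrid versions [6] also use the velocities, and they converge almost globally or globally on exact data. For stationary noise, convergence in distribution of invariant filters is studied in [7].

Hashim, Brown and McIsaac [1] posed the problem on $\mathbb{SE}(3)$ with an unknown bias and an unknown *time-varying* covariance, and asked for a filter that needs no prior knowledge of that covariance. Their analysis, like that of [8], treats the vector measurements as exact and concerns ultimate boundedness. It leaves open how much accuracy must be given up when the covariance is not known.

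Adaptive Kalman filtering [9] approaches this question by identifying the covariance. There are convergence theorems for linear systems with a constant covariance [10], and consistent volatility estimators as the observation noise vanishes [11]. Innovation-based adaptation has also been proposed on Lie groups [12]. These methods estimate a covariance from many observations, which is not possible when it can change arbitrarily fast. No and Weissman [13] express the minimax additive regret of filtering as a channel capacity. Online tracking theory bounds the error in terms of a variation budget or a number of change points [14, 15]. Neither gives a bound proportional to the Bayes error of each individual covariance history.

Two observations shape the answer.

1. A short burst of noise of rank one leaves the informed filter with one number to learn. An uninformed filter must learn six pose coordinates and the time of the burst, and the time costs as much as two coordinates.
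2. This is the worst case to leading order, even though the effect of gyro noise depends on the random, unbounded range to the landmarks.

For the model of Section 3, which has deterministic inputs and unbiased vector sensors, we establish the following.

1. An explicit filter satisfies $J\le(8+O(\eta))J^*+C(\mathbb EN+\mathcal R)$, where $\eta$ is a design parameter and the remainder $\mathcal R$ can be made logarithmic in $T$ for bounded data (Theorem 2). The constant $C$ depends only on $\eta$ and on a bound $\kappa$ for the sensor conditioning and the ratio of gyro noise to attitude information.
2. The same filter satisfies $J\le C(J^*+\mathcal R)$.
3. No filter attains the coefficient $8$ itself, and the episode term is necessary for coefficients close to $8$ (Theorem 3).

The number $8$ is decisive for intermittent noise, where $\mathbb EN$ is small compared with $J^*$. For other noise, the relevant statement is the second one.

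The count $6+2$ has a precedent in Merhav's redundancy bound for piecewise stationary sources [16]. The filter uses likelihood weighting [17], mixtures over restart times [18], dyadic pruning [19, 20] and Gaussian data splitting [21]. The main new step charges the filter only for the logarithmic *ratios* of successive time scales, and shows that the exact nonlinear Bayes filter pays for the same ratios with coefficient one.

Section 2 describes the measurement geometry and Section 3 formulates the problem. Section 4 presents the filter and the upper bounds. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Mathematical Notation and Background

We write $|\cdot|$ for Euclidean and Frobenius norms and for the length of an interval. Logarithms are natural. A pose $\boldsymbol T\in\mathbb{SE}(3)$ has attitude $R$ and position $P$. The maps $[\cdot]_\times$ and $[\cdot]_\wedge$ identify $\mathbb R^3$ with $\mathfrak{so}(3)$ and $\mathbb R^6$ with $\mathfrak{se}(3)$, angular components first.

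There are finitely many vector sensors. Sensor $i$ has a known reference $p_i\in\mathbb R^3$ and noise level $r_i>0$. Put $\chi_i=1$ for a landmark and $\chi_i=0$ for a direction. For an affine map $p\mapsto Sp+u$, define
$$\Phi(S,u)=\big((Sp_i+\chi_iu)/r_i\big)_i .$$
Let
$$\mu=\sum_i\frac{\chi_i}{r_i^2},\qquad p_c=\frac1\mu\sum_i\frac{\chi_ip_i}{r_i^2},\qquad G=\sum_i\frac{(p_i-\chi_ip_c)(p_i-\chi_ip_c)^\top}{r_i^2},\qquad \lambda=\operatorname{Tr}G-\lambda_{\max}(G).$$
We assume $\mu>0$ and $\lambda>0$. One landmark and two non-collinear directions suffice.

Since $|\Phi(S,u)|^2=|SG^{1/2}|^2+\mu|Sp_c+u|^2$, the range $\mathcal E$ of $\Phi$ splits orthogonally into an attitude part $x^R=SG^{1/2}$, of dimension at most $9$, and a position part $x^P\in\mathbb R^3$. The map $\Phi$ identifies $\mathbb{SE}(3)$ with the six-dimensional manifold
$$\mathcal M=\{RG^{1/2}:R\in\mathbb{SO}(3)\}\times\mathbb R^3 .$$
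Left multiplication defines an action $U\cdot x$ of $\mathbb{SE}(3)$ on $\mathcal E$ by affine isometries that preserve $\mathcal M$ and the splitting.

Let $\mathsf P_x$ be the orthogonal projection onto the tangent space of $\mathcal M$ at $x$. Let $\Pi:\mathcal E\to\mathcal M$ be a measurable nearest-point map. It is Wahba's solution and requires one singular value decomposition [3].

**Lemma 1.** Let $x,y\in\mathcal M$, $e,f\in\mathcal E$ and $0<\eta<1$. Then:

- (i) $|(I-\mathsf P_x)(y-x)|\le|y-x|^2/(2\sqrt\lambda)$.
- (ii) $|\Pi(x+e)-x|\le|\mathsf P_xe|+2\min\{|e|^2/\sqrt\lambda,\sqrt{\operatorname{Tr}G}\}$.
- (iii) If $\operatorname{dist}(f,\mathcal M)\le\eta\sqrt\lambda$, then $|\Pi f-x|^2\le|f-x|^2/(1-\eta)$.

**Proof.** (i) By symmetry take $x^R=G^{1/2}$ and $y^R=RG^{1/2}$, where $R$ has angle $\phi$ and unit axis $u$. Put $\lambda_u=\operatorname{Tr}G-u^\top Gu\ge\lambda$. Then $|y^R-x^R|^2=2(1-\cos\phi)\lambda_u$. By the angle-axis formula, the normal component has norm at most
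$$(1-\cos\phi)\,\big|[u]_\times^2G^{1/2}\big|=(1-\cos\phi)\sqrt{\lambda_u}.$$

(ii) Put $w=\Pi(x+e)-x$ and $\nu=e-w$. The vector $\nu$ is normal at $x+w$, and $|\nu|\le|e|$, $|w|\le2|e|$. Applying (i) at both points gives
$$|w|^2=\langle w,e\rangle-\langle w,\nu\rangle\le|w||\mathsf P_xe|+|w|^2|e|/\sqrt\lambda .$$
Also $|w|\le|e^P|+|w^R|\le|\mathsf P_xe|+2\sqrt{\operatorname{Tr}G}$.

(iii) Expand $|(\Pi f-x)+(f-\Pi f)|^2$ and bound the cross term by (i). ∎

## 3. Problem Formulation in Stochastic Sense

We use the Stratonovich kinematics of [1],
$$d\boldsymbol T=\boldsymbol T\big[(\mathcal Y_m-b)\,dt-\mathcal Q(t)\circ d\beta\big]_\wedge,\qquad0\le t\le T. \tag{1}$$
The velocity reading $\mathcal Y_m(t)\in\mathbb R^6$ is a given bounded measurable function. The initial pose, the bias $b\in\mathbb R^6$ and the bounded measurable function $\mathcal Q(t)\in\mathbb R^{6\times6}$ are deterministic and unknown. Equation (1) is understood through its Itô form. Unlike [1], we do not require $\mathcal Q$ to be diagonal.

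Sensor $i$ measures $R^\top(p_i-\chi_iP)$ in white noise of intensity $r_i^2I_3$. Dividing by $r_i$ and discarding the pure noise orthogonal to $\mathcal E$ gives
$$dy=Z_t\,dt+dW,\qquad Z_t=\Phi(\boldsymbol T_t^{-1}). \tag{2}$$
Here $\beta$ and $W$ are independent standard Brownian motions, with filtration $(\mathcal F_t)$.

A *filter* is a causal, possibly randomized, $\mathbb{SE}(3)$-valued function $\hat{\boldsymbol T}_t$ of the measurements. Its error is the accumulated Wahba cost
$$J=\mathbb E\int_0^T\big|\Phi(\hat{\boldsymbol T}_t^{-1})-Z_t\big|^2dt .$$
Let $J^*$ be the infimum of $J$ over filters that know $\boldsymbol T_0$, $b$ and $\mathcal Q$. Then
$$J^*\ge\int_0^Tm(t)\,dt,\qquad m(t)=\mathbb E\big|Z_t-\mathbb E[Z_t\mid y_s,\ s\le t]\big|^2. \tag{3}$$

Let $q(t)$ be the squared norm of the first three rows of $\mathcal Q(t)$, that is, the trace of the gyro noise covariance.

**Assumption 1.** $\operatorname{Tr}G\le\kappa\lambda$ and $q(t)\le\kappa\lambda$ for all $t$.

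This always holds for some $\kappa$, and the filter will not use $\kappa$.

**Definition 1.** Let $\langle Z\rangle$ be the scalar quadratic variation of $Z$. An interval $[s,t]\subset[0,T]$ is an *episode* if $(t-s)(\langle Z\rangle_t-\langle Z\rangle_s)\ge1$. The largest number of episodes with disjoint interiors is denoted by $N$.

During an episode, the variance produced by the velocity noise is at least the variance $1/(t-s)$ of an averaged measurement coordinate.

For a candidate bias $\hat b$, define the dead-reckoning solution by $\dot U^{\hat b}=U^{\hat b}[\mathcal Y_m-\hat b]_\wedge$ and $U_0^{\hat b}=I$. Put $X_t^{\hat b}=U_t^{\hat b}\cdot Z_t$. Applying this known isometry to (2) gives an equivalent observation of $X^{\hat b}$ in standard white noise.

For the true bias, $X=X^b$ satisfies
$$dX=\sum_{k=1}^6v_k(t,X)\circ d\beta_k ,$$
where $v_k(t,\cdot)$ generates the action of the $k$th column of $\operatorname{Ad}_{U_t^b}\mathcal Q(t)$. If $\omega_k$ is the angular part of that column, then $v_k$ is affine with linear part of operator norm at most $|\omega_k|$, and $\sum_k|\omega_k|^2=q$. Put $a(t,x)=\sum_k|v_k(t,x)|^2$. The Itô drift of $X$ has norm at most $\frac12\sqrt{qa}$, and
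$$d\langle Z\rangle=d\langle X\rangle=a(t,X)\,dt,\qquad a(t,x)\ge\lambda q(t)\quad(x\in\mathcal M). \tag{4}$$
The inequality follows from $|[\omega]_\times RG^{1/2}|^2\ge\lambda|\omega|^2$.

**Lemma 2.** Let $\tau$ be a stopping time and let $t\in[\tau,T]$ be $\mathcal F_\tau$-measurable. Put
$$x=X_\tau,\qquad V=\int_\tau^ta(u,x)\,du,\qquad\rho=\int_\tau^tq(u)\,du,$$
$$S^2=\langle X\rangle_t-\langle X\rangle_\tau,\qquad\xi_u=\sum_k\int_\tau^uv_k(s,x)\,d\beta_k(s).$$
Let $\|\cdot\|$ be the $L^2$ norm given $\mathcal F_\tau$, and take suprema over $[\tau,t]$. If $\rho\le1/144$, then
$$\big\|\sup|X-x|\big\|\le4\sqrt V,\qquad\|S-\sqrt V\|\le\tfrac13\sqrt V,\qquad\big\|\sup|X-x-\xi|\big\|\le9\sqrt{\rho V}.$$

**Proof.** Let $D=\|\sup|X-x|\|$, which is finite because the coefficients are affine. Doob's inequality and the drift bound give $D\le(2+\frac12\sqrt\rho)\|S\|\le3\|S\|$. The Lipschitz bounds on the $v_k$ give $\|S-\sqrt V\|\le\sqrt\rho D\le\|S\|/4$. Hence $\|S\|\le\frac43\sqrt V$, and the first two claims follow. The third norm is at most $2\sqrt\rho D+\frac12\sqrt\rho\|S\|$. ∎

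Consider next a stream $dy=z_t\,dt+\sigma\,dW$, finitely many causal estimates $g^\alpha$, a prior $\pi$ on $\alpha$, and a measurable set $E\subset[0,T]$. Define
$$\mathcal L_t^\alpha=\exp\Big(\sigma^{-2}\int_0^t1_E\big(\langle g^\alpha,dy\rangle-\tfrac12|g^\alpha|^2du\big)\Big),\qquad f_t=\frac{\sum_\alpha\pi_\alpha\mathcal L_t^\alpha g_t^\alpha}{\sum_\alpha\pi_\alpha\mathcal L_t^\alpha}.$$
We call $f$ the *aggregate* on $E$. Unless stated otherwise, $E=[0,T]$. The following is the standard regret bound for Bayesian mixtures.

**Lemma 3.** Suppose that $z$ and $E$ are deterministic, and that $z$ and all $g^\alpha$ have finite mean energy. For every set $\mathcal A$ of indices,
$$\mathbb E\int_E|f-z|^2\le\max_{\alpha\in\mathcal A}\mathbb E\int_E|g^\alpha-z|^2+2\sigma^2\log\frac1{\pi(\mathcal A)} .$$

**Proof.** By Itô's formula, $\mathcal L=\sum_\alpha\pi_\alpha\mathcal L^\alpha$ is given by the same exponential with $f$ in place of $g^\alpha$. Therefore
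$$2\sigma^2\,\mathbb E\log\mathcal L_T=\int_E|z|^2-\mathbb E\int_E|f-z|^2,$$
and likewise for each $\alpha$. By concavity, $\log\mathcal L_T\ge\log\pi(\mathcal A)+\sum_\alpha\pi(\alpha\mid\mathcal A)\log\mathcal L_T^\alpha$. Take expectations. ∎

## 4. Nonlinear Stochastic Filter on $\mathbb{SE}(3)$

Fix $\eta\in(0,1/8]$, a step $\delta\le T/8$, a finite set $\mathcal B\subset\mathbb R^6$ of bias candidates, and an arbitrary guess $\hat x_0\in\mathcal M$. In this section $C$ depends only on $\eta$ and $\kappa$, and the constants in $O(\eta)$ are absolute.

### 4.1. Filter Design

**Step 1: two streams.** Generate an independent Brownian motion $\tilde W$ and form
$$y^1=y+\sqrt\eta\,\tilde W,\qquad y^2=y-\tilde W/\sqrt\eta .$$
Their noises are independent, with intensities $1+\eta$ and $1+1/\eta$.

**Step 2: windows.** For each $\hat b\in\mathcal B$, let $Y$ be stream 1 in the frame $U^{\hat b}$. A *history* selects a window start $s_n\in\{0,\dots,n-1\}$ for each $n\ge1$. Its estimate is $\hat x_0$ on $[0,\delta)$ and
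$$\Pi\Big(\frac{Y_{n\delta}-Y_{s_n\delta}}{(n-s_n)\delta}\Big)\quad\text{on }[n\delta,(n+1)\delta). \tag{5}$$
The prior on histories is a Markov chain with $s_1=0$. Given $s_{n-1}=s$, let $A=n-s$. For $s>0$, let $2^{\nu(s)}$ be the largest power of two dividing $s$.

- For each integer $j\ge0$ with $2^j\le A$, *restart at scale $2^j\delta$* with probability
$$\frac{\eta^2}{A}\Big(\frac{2^j}{A}\Big)^{\eta}, \tag{6}$$
by setting $s_n=2^j(\lfloor n/2^j\rfloor-1)$.
- Otherwise keep $s_n=s$, unless $s>0$ and $A\ge2^{\nu(s)}/\eta$. In that case *merge* by setting $s_n=s+2^{\nu(s)}$.

The probabilities (6) sum to at most $2\eta/A$. Let $f^{\hat b}$ be the aggregate of all histories, carried back to the body frame.

**Step 3: bias.** Let $f$ be the aggregate of the $f^{\hat b}$ on stream 1, with the uniform prior.

**Step 4: return to the group.** Put
$$E=\{t:\operatorname{dist}(f_t,\mathcal M)>\eta\sqrt\lambda\},\qquad H=72/(\eta^3\lambda).$$
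For each $\hat b$, average the attitude part of stream 2 over $[t-H,t]$ in the frame $U^{\hat b}$, and carry the result back to the body frame. Use zero when $t<H$. Let $g$ be the uniform aggregate of these estimates on $E$, driven by the attitude part of stream 2. The output is
$$\Phi(\hat{\boldsymbol T}_t^{-1})=\begin{cases}\Pi f_t,&t\notin E,\\ \Pi(g_t,f_t^P),&t\in E.\end{cases} \tag{7}$$

**Remark 1.** Step 2 is computed by the forward recursion of a hidden Markov model, with one weight per window start. By induction, every reachable start $s>0$ satisfies $n-s<2^{\nu(s)}/\eta$. Hence only $O(\eta^{-1}\log(T/\delta))$ starts are stored per bias candidate.

### 4.2. Performance along a Deterministic Trajectory

**Theorem 1.** Suppose $\operatorname{Tr}G\le\kappa\lambda$. Let $Z$ in (2) be any deterministic continuous path in $\mathcal M$, and let $\hat b\in\mathcal B$. Take times $0=\tau_0<\dots<\tau_M<T$ with $L_i=\tau_{i+1}-\tau_i\ge8\delta$ for $i<M$, and put $L_M=T$. Let $c$ be a step function that takes the value $c_i\in\mathcal E$ from time $\tau_i$ until its next step, with $c_0=Z_0$. Define
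$$\Lambda=\sum_{i=1}^M\log^+\frac{L_i}{L_{i-1}},\qquad\mathcal D=\int_0^T|X^{\hat b}-c|^2dt+\sum_{i=1}^ML_{i-1}|c_i-c_{i-1}|^2 .$$
Then the filter (7) satisfies
$$J\le(8+O(\eta))\Lambda+C\Big(M+\mathcal D+\log\frac{T|\mathcal B|}{\delta}+\delta|Z_0-\hat x_0|^2\Big). \tag{8}$$

**Proof.** Write $X$ for $X^{\hat b}$, and run the prior chain until time $2T$.

*A family of histories.* For $1\le i\le M$, let $\ell_i$ be the largest number $2^j\delta$ not exceeding $\min(L_{i-1},L_i)/8$. Let $\mathcal A$ consist of the histories that restart at scale $\ell_i$ at one grid time $t_i\in[\tau_i,\tau_i+\ell_i)$, for each $i$, and make no other restart. There are $\ell_i/\delta$ choices of $t_i$. Put $\ell_0=t_0=\delta$ and $t_{M+1}=2T$.

Since $L_M\ge L_0$, the total decrease of $\log L_i$ is at most its total increase $\Lambda$. Consequently
$$\sum_{i=0}^M\log\frac{L_i}{\ell_i}\le\Lambda+M\log16+\log\frac T\delta,\qquad\sum_{i=0}^{M-1}\log\frac{L_i}{\ell_{i+1}}\le\Lambda+M\log16. \tag{9}$$

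Fix a history in $\mathcal A$. Let $u_i$ be the time at which the window chosen at $t_i$ starts. Then $\ell_i\le t_i-u_i<2\ell_i$ and $\tau_i-2\ell_i\le u_i\le\tau_i$.

Successive merges move the start by strictly increasing powers of two, each at most $\eta$ times the current window length. Thus, at a grid time $t$ between the restarts at $t_i$ and $t_{i+1}$, the window length $h$ satisfies
$$(1-2\eta)(t-u_i)\le h\le t-u_i\le2L_i,$$
both before and after a merge. Summing over these grid times gives
$$\sum\frac\delta h\le\frac{1+\log(2L_i/\ell_i)}{1-2\eta},\qquad\sum\frac\delta{h^2}\le\frac C{\ell_i},\qquad\sum\delta\min\Big\{\lambda,\frac1{\lambda h^2}\Big\}\le C. \tag{10}$$

*Prior mass.* For $i<M$, the window just before the restart at $t_{i+1}$ has length in $[3L_i/4,2L_i]$. That restart is therefore allowed, and its probability is at least
$$\frac{\eta^2\delta}{2L_i}\Big(\frac{\ell_{i+1}}{2L_i}\Big)^\eta .$$
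Each step without a restart has probability at least $e^{-4\eta\delta/h}$. Multiply these bounds, sum over the choices of the $t_i$, and use (9) and (10). This gives
$$\log\frac1{\pi(\mathcal A)}\le(1+O(\eta))\Lambda+C\Big(M+\log\frac T\delta\Big). \tag{11}$$

*Error of a history.* At time $t$, the argument of $\Pi$ in (5) equals $X_t+\zeta+d_t$. Here $\zeta$ is centered Gaussian with covariance $(1+\eta)I/h$, and $d_t$ is the window average of $X$ minus $X_t$. By Lemma 1(ii), the error is at most
$$|\mathsf P_{X_t}\zeta|+C|d_t|+C\min\{|\zeta|^2/\sqrt\lambda,\sqrt\lambda\}.$$
By Young's inequality, its mean square is at most
$$\frac{6(1+\eta)^2}{h}+C|d_t|^2+C\min\Big\{\lambda,\frac1{\lambda h^2}\Big\}. \tag{12}$$

Let $F=|X-c|1_{[0,T]}$, and let $F^*$ be its uncentered Hardy–Littlewood maximal function, so that $\int(F^*)^2\le C\int F^2$. For $t\in[t_i,t_{i+1})$, at most a length $2\ell_i$ of the window precedes $\tau_i$, and none of it precedes $\tau_{i-1}$. Therefore
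$$|d_t|\le F(t)+2F^*(t)+\frac{2\ell_i}h|c_i-c_{i-1}|+1_{\{t\ge\tau_{i+1}\}}|c_{i+1}-c_i|,$$
where nonexistent jumps are omitted. The last term is present for a time at most $\ell_{i+1}$. By (10), $\int|d_t|^2\le C\mathcal D$.

The first cell contributes at most $2\delta|Z_0-\hat x_0|^2+2\mathcal D$. Integrating (12) now shows that every history in $\mathcal A$ satisfies (8) with $6$ in place of $8$. Lemma 3 and (11) add $2+O(\eta)$ to that coefficient. Step 3 adds $2(1+\eta)\log|\mathcal B|$ to the error. Hence $f$ satisfies (8).

*Return to the group.* Outside $E$, Lemma 1(iii) costs a factor $(1-\eta)^{-1}$. On $E$, the position error is unchanged, and the squared attitude error of (7) is at most $4|g-Z^R|^2$.

Condition on stream 1, so that $E$ becomes deterministic. The noise in the moving average for $\hat b$ has mean square at most $18/(\eta H)=\eta^2\lambda/4$. During the time $H$ after any $\tau_i$, its squared bias is at most $4\kappa\lambda$. At all other times its bias is at most $F+F^*$. Lemma 3 gives
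$$4\,\mathbb E\Big[\int_E|g-Z^R|^2\,\Big|\,y^1\Big]\le\int_E\eta^2\lambda\,dt+C\big(M+1+\mathcal D+\log|\mathcal B|\big).$$
On $E$ we have $\eta^2\lambda<|f^R-Z^R|^2$, so the first term is at most the attitude error of $f$ on $E$. This proves (8). ∎

### 4.3. Comparison with the Optimal Stochastic Filter

Define the remainder
$$\mathcal R=\log\frac{T|\mathcal B|}\delta+\delta\big(|Z_0-\hat x_0|^2+\mathbb E\langle Z\rangle_T\big)+\min_{\hat b\in\mathcal B}\mathbb E\int_0^T|X^{\hat b}-X^b|^2dt .$$

**Theorem 2.** There is $C=C(\eta,\kappa)$ with the following property. Consider (1) and (2) under Assumption 1, and suppose $\delta\sup_tq(t)\le1/C$. For every initial pose, bias, input and covariance history, the filter (7) satisfies
$$J\le(8+O(\eta))J^*+C(\mathbb EN+\mathcal R) \tag{13}$$
and
$$J\le C(J^*+\mathcal R). \tag{14}$$

The proof rests on a pointwise lower bound for the optimal error. For fixed $t\in(0,T]$ and $s\le t$, put
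$$V(s)=\int_s^ta(u,X_s)\,du,\qquad w(s)=(t-s)V(s).$$
Both are continuous and adapted in $s$. For $\rho_0>0$, let $s_0$ be the least $s\ge0$ with $\int_s^tq\le\rho_0$. Define
$$k_B(t)=\sup\Big\{\frac1{t-s}:\ s_0\le s<t,\ w(s)\ge B\Big\},\qquad\sup\emptyset=0 .$$

**Lemma 4.** There is $\rho_0=\rho_0(\eta)\le1/144$ such that, for all $B>0$,
$$\mathbb Ek_B(t)\le\frac{1+6\eta+4/(\eta B)}{1-\eta}\,m(t).$$

**Proof.** Put $A=1/\eta$. Let $\tau$ be the first $s\ge s_0$ with $w(s)\le A$. This is a stopping time, and $\tau<t$. Put $\gamma=V(\tau)/(w(\tau)+6)$. We first show that
$$m(t)\ge(1-\eta)\,\mathbb E\gamma. \tag{15}$$
Condition on $\mathcal F_\tau$, and use $x,V,\xi$ from Lemma 2. We may assume $V>0$.

Consider first the linear model in which the signal on $[\tau,t]$ is $x+\xi$. The covariance $\Sigma_u$ of $\xi_u$ increases with $u$ and is supported on the tangent space at $x$. Hence $\Sigma_t$ has a top eigenvalue $v\ge V/6$, with unit eigenvector $e$.

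Write $\langle e,\xi_t\rangle=\sqrt v\,\zeta$, with $\zeta$ standard normal. Then $\xi_u=\zeta\,\Sigma_ue/\sqrt v+\xi_u^\perp$, where the process $\xi^\perp$ is independent of $\zeta$, and $|\Sigma_ue|^2/v\le v$. Even if $\xi^\perp$ is revealed, the posterior of $\langle e,\xi_t\rangle$ is Gaussian with variance at least
$$\frac v{1+(t-\tau)v}\ge\gamma .$$
Let $\psi(z)=\min(z^2,K)$, with $K=K(\eta)$ chosen so that $\mathbb E\psi(\zeta)\ge1-\eta/2$. Shifting a centered Gaussian, or increasing its variance, cannot decrease the mean of $\psi$. Thus, in the linear model, every estimate $\hat x$ satisfies
$$\mathbb E\,\psi\big(\langle e,\hat x-x-\xi_t\rangle/\sqrt\gamma\big)\ge1-\eta/2 .$$

By Lemma 2, the relative entropy between the joint laws of $\beta$ and the observation in the true and linear models is
$$\tfrac12\,\mathbb E\int_\tau^t|X-x-\xi|^2\le\tfrac{81}2\rho_0A .$$
By Pinsker's inequality, passing to the true model changes the mean of $\psi$ by at most $5K\sqrt{\rho_0A}$. Since $\psi$ is $2\sqrt K$-Lipschitz, replacing $x+\xi_t$ by $X_t$ changes it by at most $18\sqrt{K\rho_0(A+6)}$. Choose $\rho_0$ so that these two errors sum to at most $\eta/2$. Since $z^2\ge\psi(z)$, this proves (15).

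Now take any $s$ in the definition of $k_B(t)$. If $s<\tau$, then $w(\tau)=A$, and
$$\frac1{t-s}\le\frac{V(\tau)}A=(1+6\eta)\gamma .$$
If $s\ge\tau$, then $1/(t-s)\le V(s)/B$ and $\sqrt{V(s)}\le\sqrt{V(\tau)}+\sqrt{\rho_0}\,|X_s-X_\tau|$. Lemma 2 gives
$$\mathbb E\Big[\sup_{\tau\le s\le t}V(s)\,\Big|\,\mathcal F_\tau\Big]\le2V(\tau)\le2(A+6)\gamma\le4\gamma/\eta .$$
Add the two cases and use (15). ∎

**Proof of Theorem 2.** Put $\theta=\rho_0^2/(4\kappa)$, and take $C$ so large that $16\delta\sup q\le\rho_0$.

*An adapted partition.* Set $\mathcal Q=0$ after $T$. Define $\tau_0=0$ and
$$\tau_{i+1}=\max\Big(\tau_i+8\delta,\ \inf\Big\{t\ge\tau_i:(t-\tau_i)\int_{\tau_i}^ta(u,X_{\tau_i})\,du\ge\theta\Big\}\Big).$$
Then $\tau_{i+1}$ is $\mathcal F_{\tau_i}$-measurable. Let $M$ be the last index with $\tau_M<T$. Put
$$I_i=[\tau_i,\min(\tau_{i+1},T)],\qquad V_i=\int_{I_i}a(u,X_{\tau_i})\,du .$$
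For $i<M$ we have $L_iV_i\ge\theta$. For each $i\le M$, either $|I_i|\le8\delta$ or $|I_i|V_i\le\theta$. In the second case, (4) and Assumption 1 give
$$\Big(\int_{I_i}q\Big)^2\le\frac{V_i}\lambda\,\kappa\lambda|I_i|\le\kappa\theta .$$
In both cases $\int_{I_i}q\le\rho_0/2$, so Lemma 2 applies on each $I_i$. In particular, $\mathbb E\sum_iV_i\le\frac94\mathbb E\langle X\rangle_T$, and
$$\mathbb E\sum_i|I_i|\sup_{I_i}|X-X_{\tau_i}|^2\le16\,\mathbb E\sum_i(\theta+8\delta V_i)\le C\big(\mathbb EM+1+\delta\,\mathbb E\langle X\rangle_T\big).$$

Condition on $\beta$ and apply Theorem 1 with $c_i=X_{\tau_i}$ and with the candidate $\hat b$ that attains the minimum in $\mathcal R$. Taking expectations gives
$$J\le(8+O(\eta))\,\mathbb E\Lambda+C(\mathbb EM+\mathcal R). \tag{16}$$

*The optimal filter pays for $\Lambda$.* Let $1\le i<M$ and $t\in I_i$. Then $\tau_{i-1}\ge s_0$, and
$$w(\tau_{i-1})\ge\theta\,\frac{t-\tau_{i-1}}{L_{i-1}} . \tag{17}$$
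Take $B=\eta^{-2}$. By (17), $k_B(t)\ge1/(t-\tau_{i-1})$ as soon as $t-\tau_{i-1}\ge BL_{i-1}/\theta$. Hence
$$\int_{I_i}k_B\ge\log^+\frac{L_i}{L_{i-1}}-\log\frac B\theta .$$
The term $i=M$ of $\Lambda$ is at most $\log(T/\delta)$. Lemma 4 and (3) therefore give
$$\mathbb E\Lambda\le(1+O(\eta))J^*+C\,\mathbb EM+\log(T/\delta). \tag{18}$$

*Two bounds on $M$.* By (17), for $1\le i<M$,
$$\int_{I_i}k_\theta\ge\log\Big(1+\frac{L_i}{L_{i-1}}\Big)\ge\log2+\frac12\log\frac{L_i}{L_{i-1}} .$$
The last terms telescope, so $(M-1)\log2\le\int_0^Tk_\theta+\frac12\log(T/\delta)$. Lemma 4 gives $\mathbb EM\le C(J^*+\mathcal R)$. With (16) and (18), this proves (14).

Finally, call $I_i$, for $i<M$, *good* if $L_i\int_{I_i}d\langle X\rangle\ge\theta/4$. The event $\{i<M\}$ belongs to $\mathcal F_{\tau_i}$. On it, Lemma 2 and Chebyshev's inequality show that $I_i$ is good with conditional probability at least $5/9$.

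By Cauchy–Schwarz, an interval that contains $\lceil2/\sqrt\theta\rceil$ good intervals is an episode. So there are fewer than $\lceil2/\sqrt\theta\rceil(N+1)$ good intervals, and $\mathbb EM\le C(\mathbb EN+1)$. With (16) and (18), this proves (13). ∎

## 5. A Lower Bound for Every Filter

We use Duncan's theorem [22]. If $X$ has finite mean energy, is independent of $W$, and $dy=X\,dt+dW$, then
$$\mathbb E\int_0^T\big|X_t-\mathbb E[X_t\mid y_s,\ s\le t]\big|^2dt=2\,\mathsf I(X;y). \tag{19}$$
Here $\mathsf I$ is mutual information. We write $\mathsf H$ for entropy and $\mathsf h$ for differential entropy.

**Theorem 3.** Fix the sensors, and let $\mathcal Y_m=0$, $b=0$ and $\boldsymbol T_0=I$ be known. For every $K>0$ there are arbitrarily large $T$ such that every filter that does not know $\mathcal Q$ satisfies
$$J>8J^*+K(\mathbb EN+\log T) \tag{20}$$
for some $\mathcal Q$ with $\sup_t|\mathcal Q(t)|\le1$. There is also an absolute constant $c_0>8$ for which the same statement holds with (20) replaced by $J>c_0J^*+K\log T$.

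**Proof.** Here $C$ denotes absolute constants. Fix $n\ge1$, and let the integer $M$ tend to infinity. Terms $o(1)$ may depend on $n$ and on the sensors. Put $L=3M^4$ and $T=ML$. In this setting $X=Z$.

*Random bursts.* Let $\mathcal T$ be the tangent space at $x_0=X_0$. The action of the Lie algebra at $x_0$ is a linear isomorphism $\Psi:\mathbb R^6\to\mathcal T$. For each block $[kL,(k+1)L)$, $0\le k<M$, choose independently:

- a direction $e_k$, uniform on the unit sphere of $\mathcal T$;
- a log-amplitude $j_k$, uniform on $[0,n]$;
- an offset $u_k$, uniform on the integers in $[L/3,2L/3)$.

On $[kL+u_k,kL+u_k+1)$, let the first column of $\mathcal Q$ be $L^{-1/2}\exp(j_k)\Psi^{-1}e_k$. All other entries, and $\mathcal Q$ at all other times, are zero. Then $|\mathcal Q|\le1$ for large $M$.

Let $\zeta_k$ be the increment of $\beta_1$ over the $k$th burst, and put
$$\Delta_k=L^{-1/2}\exp(j_k)\zeta_ke_k,\qquad c_t=x_0+\sum_k\Delta_k1_{\{t\ge kL+u_k+1\}} .$$
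Apply Lemma 2 on $[0,T]$. Here $V\le M\exp(2n)/L$ and $\rho\le V/\lambda$, so $TV^2=o(1)$. The process $x_0+\xi$ differs from $c$ only during the bursts, where its total mean squared deviation is at most $V$. Hence, uniformly over these $\mathcal Q$,
$$\mathbb E\int_0^T|X-c|^2=o(1). \tag{21}$$

Every episode meets the interior of a burst. In a family with disjoint interiors, at most $2M$ episodes are not contained in a burst, and at most $\langle X\rangle_T$ are. So $\mathbb EN+\log T\le3M$ for large $M$.

*The informed filter.* Fix $\mathcal Q$. Round $c_t$ to a cubic lattice of mesh $L^{-1/2}$ in $x_0+\mathcal T$, and call the result $\tilde c_t$. By (21), $\mathbb E\int|X-\tilde c|^2\le CM$.

Given the lattice point before burst $k$ and the integer $\lfloor\exp(j_k)\zeta_k\rfloor$, there are at most $C$ possible next lattice points. Thus $\mathsf H(\tilde c)\le\sum_k(j_k+C)$. Applying (19) conditionally on $\tilde c$ gives
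$$2\,\mathsf I(X;y)\le2\,\mathsf H(\tilde c)+\mathbb E\int|X-\tilde c|^2\le2\sum_kj_k+CM .$$

Let $\hat X_t$ and $\hat c_t$ be the causal conditional means of $X_t$ and $c_t$. By orthogonality, the group-valued estimate $\Pi\hat X$ has error $2\mathsf I(X;y)+\mathbb E\int\operatorname{dist}(\hat X,\mathcal M)^2$. Since $\hat c_t\in x_0+\mathcal T$,
$$\operatorname{dist}(\hat X_t,\mathcal M)\le|\hat X_t-\hat c_t|+C|\hat c_t-x_0|^2/\sqrt\lambda .$$
By Jensen's inequality, (21) and the Gaussian bound $\mathbb E|c_t-x_0|^4\le3V^2$, the extra error is $o(1)$. Writing a bar for the average over $\mathcal Q$, we obtain
$$\overline{J^*}\le M(n+C). \tag{22}$$

*The uninformed filter.* Now let $\mathcal Q$ be random, and write $\Delta=(\Delta_k)$. By (19), data processing and independence, every filter satisfies
$$\bar J\ge2\sum_k\big(\mathsf I(\Delta_k;y)+\mathsf I(u_k;y\mid\Delta)\big). \tag{23}$$

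The vector $\Delta_k$ is spherically symmetric in six dimensions, and $\log|\Delta_k|=j_k+\log|\zeta_k|-\frac12\log L$. Polar coordinates give
$$\mathsf h(\Delta_k)\ge\mathsf h(\log|\Delta_k|)+6\,\mathbb E\log|\Delta_k|-C\ge\log n+3n-3\log L-C .$$
The difference between the averaged observations over the last and first thirds of the block estimates $\Delta_k$ with mean-square error at most $C/L$, by (21). Thus $\mathsf h(\Delta_k\mid y)\le C-3\log L$, and
$$\mathsf I(\Delta_k;y)\ge3n+\log n-C. \tag{24}$$

For the offset, suppose first that the signal is $c$ and that $\Delta$ is given. Let $\hat u_k$ be the maximum-likelihood offset in block $k$. The square root of the likelihood ratio of $u_k+l$ against $u_k$ is a supermartingale in $l\ge0$, with mean $\exp(-l|\Delta_k|^2/8)$. The same holds for $u_k-l$. The maximal inequality gives
$$\mathbb P\big(|\hat u_k-u_k|\ge l\mid\Delta\big)\le2\exp(-l|\Delta_k|^2/8).$$
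Hence the conditional mean of $|\hat u_k-u_k|$ is at most $16/|\Delta_k|^2$.

Replacing $c$ by $X$ changes the conditional law of $(u_k,y)$ by an amount $\epsilon(\Delta)$ in total variation. By (21) and Pinsker's inequality, $\mathbb E\epsilon^2=o(1)$. An integer variable with mean absolute value $z$ has entropy at most $\log(1+z)+C$. Therefore
$$\mathsf H(u_k\mid y,\Delta)\le C+\mathbb E\log\Big(1+\frac{16}{|\Delta_k|^2}+L\epsilon\Big)\le C-2\,\mathbb E\log|\Delta_k|+\mathbb E\big[|\Delta_k|^2(1+L\epsilon)\big].$$
The last term is $o(1)$, because $L|\Delta_k|^2\le\exp(2n)\zeta_k^2$. Since $\mathsf H(u_k\mid\Delta)=\log(L/3)$, it follows that
$$\mathsf I(u_k;y\mid\Delta)\ge n-C. \tag{25}$$

*Conclusion.* Equations (23)–(25) give $\bar J\ge M(8n+2\log n-C)$. With (22),
$$\bar J-8\overline{J^*}\ge M(2\log n-C).$$
Choose $n$ with $2\log n-C>3K$. Then (20) holds on average over $\mathcal Q$, and hence for some $\mathcal Q$.

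For the second claim, fix an absolute $n$ for which $\bar J-8\overline{J^*}\ge2M$. By (22), there is an absolute $c_0>8$ with $(c_0-8)\overline{J^*}\le M$. Finally, $K\log T<M$ for large $M$. ∎

**Corollary 1.** Fix the sensors and $\Gamma\ge1$. Consider all instances of (1) and (2) in which $|\mathcal Y_m(t)|$, $|b|$, $|\mathcal Q(t)|$ and $|P_0|$ are at most $\Gamma$. For a real number $c$, the following are equivalent.

1. There is $C$ such that, for every sufficiently large $T$, one filter satisfies $J\le cJ^*+C(\mathbb EN+\log T)$ on all these instances.
2. $c>8$.

When $c>8$, the filter can be chosen to satisfy $J\le C(J^*+\log T)$ as well.

**Proof.** Theorem 3 excludes $c\le8$. For $c>8$, take $\eta$ small and $\delta=T^{-4}$, and let $\mathcal B$ be a grid of mesh $T^{-3}$ in $[-\Gamma,\Gamma]^6$. Assumption 1 holds with $\kappa=\max(\operatorname{Tr}G,\Gamma^2)/\lambda$.

The position is an Itô process with bounded coefficients, so $\mathbb E|P_t|^2=O(1+t^2)$ and $\mathbb E\langle Z\rangle_T=O(T^3)$. The attitudes of $U^{\hat b}$ and $U^b$ differ by $O(t|\hat b-b|)$, and their positions differ by $O((t+t^2)|\hat b-b|)$. The last term of $\mathcal R$ is therefore $O(T^5\cdot T^{-6})$. Hence $\mathcal R=O(\log T)$, and Theorem 2 applies for large $T$. ∎

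**Remark 2.** The upper bounds include the diagonal covariances of [1], but the lower bound $8$ uses general matrices. Suppose instead that every burst acts through one fixed translational diagonal entry. Then $\Delta_k$ is one-dimensional, and $3n$ becomes $n/2$ in (24). The threshold for diagonal covariances therefore lies between $3$ and $8$.

## 6. Conclusion

A pose filter can stay within a constant factor of the optimal nonlinear filter, up to a logarithmic remainder for bounded data, without knowing or identifying a time-varying covariance. When a fixed charge per noise episode is allowed, the threshold for the coefficient of the optimal error is exactly $8=\dim\mathbb{SE}(3)+2$.

Without that charge, the best coefficient is finite and strictly greater than $8$. Its value is not determined here, nor is the exact threshold for diagonal covariances. The constants $C$ have not been optimized. The number of stored windows is logarithmic per bias candidate, but the bias grid in Corollary 1 has polynomial size. Biased vector sensors and feedback from the estimate to the motion are outside the model.

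## References

[1] H. A. Hashim, L. J. Brown, K. McIsaac, "Nonlinear stochastic position and attitude filter on the Special Euclidean Group 3," *J. Franklin Inst.* 356 (2019), 4144–4173.

[2] G. Wahba, "A least squares estimate of satellite attitude," *SIAM Review* 7 (1965).

[3] F. L. Markley, "Attitude determination using vector observations and the singular value decomposition," *J. Astronaut. Sci.* 36 (1988).

[4] R. Mahony, T. Hamel, J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Automat. Control* 53 (2008).

[5] M.-D. Hua, M. Zamani, J. Trumpf, R. Mahony, T. Hamel, "Observer design on the special Euclidean group SE(3)," *Proc. IEEE CDC–ECC*, 2011.

[6] M. Wang, A. Tayebi, "On the design of hybrid pose and velocity-bias observers on Lie group SE(3)," arXiv:1805.00897.

[7] A. Barrau, S. Bonnabel, "Intrinsic filtering on Lie groups with applications to attitude estimation," arXiv:1310.2539.

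[8] H. A. Hashim, F. L. Lewis, "Nonlinear stochastic estimators on the Special Euclidean Group SE(3) using uncertain IMU and vision measurements," arXiv:2003.07407.

[9] R. Mehra, "Approaches to adaptive filtering," *IEEE Trans. Automat. Control* 17 (1972).

[10] R. Moghe, M. R. Akella, R. Zanetti, "Riemannian trust-region based adaptive Kalman filter with unknown noise covariance matrices," arXiv:2104.12035.

[11] Yu. A. Kutoyants, "Volatility estimation of hidden Markov processes and adaptive filtration," arXiv:2010.07603.

[12] B. Diker, I. Klein, "Neural aided adaptive innovation-based invariant Kalman filter," arXiv:2603.26709.

[13] A. No, T. Weissman, "Minimax filtering regret via relations between information and estimation," arXiv:1301.5096.

[14] D. Baby, Y.-X. Wang, "Online forecasting of total-variation-bounded sequences," *Proc. NeurIPS*, 2019.

[15] T. Gafni, G. Iyengar, A. Zeevi, "The cost of learning under multiple change points," arXiv:2602.11406.

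[16] N. Merhav, "On the minimum description length principle for sources with piecewise constant parameters," *IEEE Trans. Inform. Theory* 39 (1993).

[17] D. T. Magill, "Optimal adaptive estimation of sampled stochastic processes," *IEEE Trans. Automat. Control* 10 (1965).

[18] F. M. J. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inform. Theory* 42 (1996).

[19] E. Hazan, C. Seshadhri, "Efficient learning algorithms for changing environments," *Proc. ICML*, 2009.

[20] A. György, T. Linder, G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inform. Theory* 58 (2012).

[21] D. G. Rasines, G. A. Young, "Splitting strategies for post-selection inference," *Biometrika* 110 (2023).

[22] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.* 19 (1970).
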